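# Simplex Speculative Sampling for Diffusion Draft Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling shortens diffusion generation by checking a tree of cheap drafts in one parallel call. Bullo et al. (2026b) gave an exact rank-based verifier and determined the largest acceptance probability attainable from $K$ independent Gaussian drafts. We show that this ceiling can be exceeded, for every $K\ge2$ and every nonzero mean displacement, by negatively correlating the noises of sibling drafts. This uses no information about the target. We determine the optimal acceptance probability for every common correlation and give exact verifiers that approach it at an explicit rate. We then prove a converse for all drafters that do not know the direction of the displacement, whatever their joint law. In high dimension, drafts with the correlations of a regular simplex are optimal up to an explicit error for every $K\ge3$. The error is below $10^{-12}$ for $K\ge5$, and it is zero for all sufficiently large $K$.

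## 1 Introduction

A diffusion sampler calls a large network once per step, and the calls are sequential. Speculative diffusion sampling (De Bortoli et al., 2025) drafts several steps cheaply, evaluates them in one batch, and corrects them so that the output law is unchanged. Draft trees (Bullo et al., 2026a) offer $K$ candidates at each node, and a round continues as long as one candidate is accepted.

The closest earlier work is Rank-Aware Speculative Sampling (RASS) by Bullo et al. (2026b). Their Theorem 2 shows that RASS is exact. Their Proposition 3 shows that the best exact verifier for $K$ independent drafts, at normalized mean displacement $\delta$, accepts with probability
$$
\alpha_K^{\rm up}(\delta)=1-\sup_{s\in\mathbb R}\{\Phi(s)^K-\Phi(s-\delta)\}.\tag{1}
$$
Arbitrary dependence among drafts permits a higher value (Phan et al., 2026, Theorem 2.2). The construction behind that value uses the target, which has not been evaluated when the tree is drafted.

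A drafter can nevertheless correlate its candidates without looking at the target. We ask how large the acceptance probability can be when both the verifier and the joint law of the drafts are optimized.

**Contributions.**

(i) We extend exactness and the optimal acceptance formula to equicorrelated drafts. An explicit iteration yields exact verifiers that approach the optimum at a rate independent of the displacement and the dimension (Theorems 2 and 3).

(ii) We show that one fixed negative correlation for each $K\ge2$ strictly exceeds (1) at every $\delta>0$ (Theorem 4(a)).

(iii) We bound every drafter that does not know the displacement direction, including non-Gaussian ones. The bound determines the high-dimensional minimax value exactly for all large $K$, and up to a small explicit error for every $K\ge3$ (Theorem 4(b,c)). The proof builds on the simplex inequality of Mulgund (2026), for which we establish a two-sided version (Proposition 5).

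## 2 Background

**Notation.** We write $\phi,\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Throughout, $K\ge2$, $n=K-1$, and logarithms are natural. For a $K\times K$ correlation matrix $R$, possibly singular, let
$$
G_R(a,b)=\Pr(X\in[a,b]^K),\qquad X\sim\mathcal N(0,R).
$$
The correlation matrix with all off-diagonal entries equal to $\varrho$ is $R_\varrho$. The *simplex matrix* is $R^*=R_{-1/n}$.

**Speculative diffusion sampling.** At a node of the draft tree, the proposal is $P=\mathcal N(\mu_p,\sigma^2\mathbb I_d)$ and the target is $Q=\mathcal N(\mu_q,\sigma^2\mathbb I_d)$. The children $\widehat Y_k=\mu_p+\sigma Z_k$ are drawn before $\mu_q$ is computed. A verifier then returns $Y\sim Q$. If it accepts a child, verification continues from that child. Otherwise the round ends at $Y$.

Write $\mu_q-\mu_p=\sigma\delta e$ with $\|e\|=1$. As in Bullo et al. (2026a,b), put $S_k=e^\top Z_k$ and $Z_{\perp,k}=Z_k-S_ke$. The target projection has density $q(s)=\phi(s-\delta)$, and its likelihood ratio is
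$$
\Lambda(s)=q(s)/\phi(s)=e^{\delta s-\delta^2/2}.
$$

**Oblivious drafters.** An *oblivious drafter* is any law $\nu$ of $Z_{1:K}$ on $(\mathbb R^d)^K$ that does not depend on $e$. It may depend on $\delta$, and its marginals are unrestricted. With $\Pi$ denoting the set of couplings, the best acceptance probability that can be guaranteed is
$$
\alpha^{\rm obl}_{K,d}(\delta)=\sup_\nu\ \inf_{\|e\|=1}\ \sup_{\pi\in\Pi(\nu,\,\mathcal N(\delta e,\mathbb I_d))}\Pr_\pi\big(Z\in\{Z_1,\dots,Z_K\}\big).
$$

## 3 Simplex Speculative Sampling

**Correlated drafting.** Fix $\varrho\in[-1/n,1]$. At each parent, draw fresh independent $\xi_{1:K}\sim\mathcal N(0,\mathbb I_d)$ with average $\bar\xi$, and set
$$
Z_k=\sqrt{1-\varrho}\,(\xi_k-\bar\xi)+\sqrt{1+n\varrho}\;\bar\xi.\tag{2}
$$
For negative $\varrho$ this is a standard antithetic construction (see Craiu and Meng, 2005). It costs $O(Kd)$ operations, and every child still has law $P$. For every direction $e$, the vector $S_{1:K}$ has law $\mathcal N(0,R_\varrho)$ and is independent of $Z_{\perp,1:K}$. Our default is
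$$
\varrho_K=-1/\max\{K-1,2\},
$$
which gives the simplex matrix when $K\ge3$.

**Weight-based selection.** Given a measurable $w:\mathbb R\to(0,\infty)$, select $J=k$ with probability $w(S_k)/\sum_jw(S_j)$. Let $V_j=S_j-\varrho S_1$ for $j\ge2$. These variables are independent of $S_1$.

**Proposition 1 (Law of the selected child).** *The projection $S_J$ has density $p_w=\phi\,w\,T_w$, where*
$$
T_w(s)=\mathbb E\,\frac{K}{w(s)+\sum_{j\ge2}w(\varrho s+V_j)}.
$$
*The component $Z_{\perp,J}$ has law $\mathcal N(0,\mathbb I_d-ee^\top)$ and is independent of $(S_{1:K},J)$.*

**Verification by maximal coupling.** Like RASS, we maximally couple the selected child with the target.

> **Algorithm 1: Verify.**
> 1. If $\delta=0$, accept the first child and stop.
> 2. Draw $J$ with probabilities proportional to $w(S_k)$.
> 3. With probability $\min\{1,q(S_J)/p_w(S_J)\}$, accept $\widehat Y_J$.
> 4. Otherwise draw $S$ with density proportional to $(q-p_w)_+$ and return $\mu_p+\sigma(Se+Z_{\perp,J})$.

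The acceptance probability is $\alpha(w)=1-\mathrm{TV}(p_w,q)$. To choose $w$, fix $\tau\in(0,1]$ and iterate
$$
w_0=(\Lambda/K)^{1/\tau},\qquad w_{m+1}=(\Lambda/T_{w_m})^{1/(1+\tau)}.\tag{3}
$$
These scalar functions depend only on $(K,\varrho,\delta,\tau)$, so they can be precomputed.

## 4 Theoretical Analysis

We first establish exactness, then find the optimal verifier for the drafts (2), and finally optimize over drafters. All proofs are in Appendix B.

**Theorem 2 (Exactness).** *For every $\varrho\in[-1/n,1]$, $\delta\ge0$ and weight function $w$, Algorithm 1 returns $Y\sim Q$. Using (2) and Algorithm 1 throughout a draft tree preserves the law of the target trajectory.*

**Theorem 3 (Optimal list acceptance for correlated drafts).** *Let $\delta>0$ and $\varrho\in[-1/n,1]$. The maximum acceptance probability of an exact verifier for the drafts (2) is*
$$
\alpha_K(\delta,\varrho)=1-\sup_{a\le b}\big\{G_{R_\varrho}(a,b)-\Phi(b-\delta)+\Phi(a-\delta)\big\}.\tag{4}
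$$
*For every $M\ge1$, the weights (3) satisfy*
$$
\max_{0\le m<M}\alpha(w_m)\ \ge\ \alpha_K(\delta,\varrho)-\sqrt{2\tau\log K}-\frac{4\log K}{\tau M}.\tag{5}
$$

Thus $O(\zeta^{-3}\log^2K)$ iterations give an exact verifier within $\zeta$ of the optimum. At $\varrho=0$, formula (4) reduces to (1), because a left half-line has the least target mass among sets of given proposal mass.

Write $\alpha_K^\triangle(\delta)=\alpha_K(\delta,\varrho_K)$, and define
$$
\beta_K(\delta)=\frac\delta2+\frac{\log(3K/4)}{\delta},\qquad
\eta_K=\bar\Phi\Big(\sqrt{2(K-\tfrac32)(K+\tfrac12)\log(3K/4)}\Big).
$$
The following is our main result.

**Theorem 4 (Optimal oblivious acceptance).** *Let $\delta>0$.*

*(a) For every $K\ge2$ and $d\ge1$,*
$$
\alpha_K^{\rm up}(\delta)<\alpha_K^\triangle(\delta)\le\alpha_{K,d}^{\rm obl}(\delta).
$$

*(b) For every $K\ge3$ and $d\ge4$,*
$$
\alpha_{K,d}^{\rm obl}(\delta)\le\alpha_K^\triangle(\delta)+\eta_K+\frac{\delta(1+2\delta)^2}{\sqrt{2\pi}\,(d-3)}.
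$$

*(c) There is an absolute constant $b_0$ such that $\eta_K$ can be omitted whenever $K\ge5$ and $\beta_K(\delta)\ge b_0$. In that case*
$$
\lim_{d\to\infty}\alpha_{K,d}^{\rm obl}(\delta)=\alpha_K^\triangle(\delta).
$$

The sequence $\eta_K$ decreases, with $\eta_3<2\cdot10^{-3}$, $\eta_4<4\cdot10^{-7}$ and $\eta_5<10^{-12}$. Since $\beta_K(\delta)\ge\sqrt{2\log(3K/4)}$, part (c) covers every $\delta$ once $K$ is large. For each remaining $K\ge5$, it covers all sufficiently small and all sufficiently large $\delta$.

By (a) and (5), Algorithm 1 with a suitable finite iterate outperforms every verifier for independent drafts from $P$, including RASS. For example, at $(K,\delta)=(3,1.5)$ the formulas give $\alpha_K^{\rm up}\approx0.683$ and $\alpha_K^\triangle\approx0.700$.

The optimal interval for simplex drafts has two finite endpoints. Part (c) therefore needs the following comparison, whose one-sided case is due to Mulgund (2026).

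**Proposition 5 (Two-sided simplex inequality).** *There is an absolute constant $b_0$ with the following property. If $K\ge5$, $b\ge\max\{b_0,\sqrt{2\log(3K/4)}\}$ and $-\infty<a\le-(K-\frac32)b$, then*
$$
G_R(a,b)\ge G_{R^*}(a,b)
$$
*for every $K\times K$ correlation matrix $R$.*

## 5 Limitations

Our optimality statements concern acceptance at one node. They do not cover joint verification of several levels, or drafters that can predict $e$. The constant $b_0$ is not computed. For $K=3,4$ we prove optimality only up to $\eta_K$, and for $K=2$ we prove only the strict improvement. The numerical gain over (1) is modest, and Theorem 4(b) shows that this is unavoidable for $K\ge3$ in high dimension.

We report no experiments. Exactness assumes exact evaluation of $p_w$ and exact residual sampling. The bound (5) counts iterations and leaves out the cost of the Gaussian integrals in $T_w$, which is independent of $d$.

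## 6 Conclusion and Future Work

Correlating sibling noises raises the acceptance probability above the optimum for independent drafts, with no additional target evaluations. For large $K$, simplex drafts attain the high-dimensional minimax value at all displacements simultaneously. It remains open which small values of $K$ share this property, and how correlated drafts interact with block verification.

## 7 Disclosure of using AI

This paper was written by an AI system. Its proofs and numerical constants have not been checked by software.

## A Related Work

**Speculative decoding and multi-draft coupling.** Z. Sun et al. (2023) formulate list coupling as optimal transport. Khisti et al. (2025) decompose it into selection followed by single-draft correction, and Hu et al. (2025) express its value as an optimization over sets. Thomas and Pal (2025) use softmax selection to approach the optimum for independent tokens. Dependent token lists appear in R. Sun et al. (2024) and Hu et al. (2025). Those lists exploit atoms of the proposal, which Gaussian laws lack. Block verification (Soen et al., 2026; Thomas et al., 2026) improves the coupling across levels.

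**Entropic transport.** Iteration (3) is a damped scaling iteration in the style of Chizat et al. (2018). The use of Prékopa's theorem to preserve convexity along a scaling iteration comes from Fathi et al. (2020). Here it reduces an optimization over all sets to one over intervals.

**Gaussian simplex inequalities.** Mulgund (2026) proves the one-sided inequality (T5) below, settling a conjecture of Balitskiy, Karasev and Tsigler. We use it as a black box. Our proof of Proposition 5 minimizes over the covariance and the threshold, and then compares facets with a smaller simplex. We associate that general strategy with Mulgund's work and do not claim it as new.

## B Theoretical Analysis

We use the following known results.

- **(T1)** (Prékopa, 1973.) If $H(x,v)\ge0$ is jointly log-concave and $V$ is Gaussian, possibly degenerate, then $\mathbb EH(x,V)$ is log-concave in $x$.
- **(T2)** (Šidák, 1967.) For a centered Gaussian vector $V$, $\Pr(|V_j|\le u\ \forall j)\ge\prod_j\Pr(|V_j|\le u)$.
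- **(T3)** (Plackett, 1954; Slepian, 1962.) A nonsingular Gaussian density satisfies $\partial\phi_R/\partial r_{ij}=\partial_{x_i}\partial_{x_j}\phi_R$ for $i\ne j$. Over all correlation matrices, $G_R(-\infty,b)$ is nondecreasing in the entrywise order.
- **(T4)** (Ehrhard, 1983.) For a nonsingular centered Gaussian vector $U$, the map $z\mapsto\Phi^{-1}(\Pr(U_j\le z_j\ \forall j))$ is concave.
- **(T5)** (Mulgund, 2026, Theorem 1.1.) For $m\ge2$, let $F_m$ be the distribution function of the maximum of $m$ jointly Gaussian standard variables with common correlation $-1/(m-1)$. Every centered Gaussian vector $X\in\mathbb R^m$ with unit variances satisfies $\Pr(\max_iX_i\le t)\ge F_m(t)$ for all $t$.

We also use $\bar\Phi(x)\le\min\{\phi(x)/x,\frac12e^{-x^2/2}\}$ and $\bar\Phi(x+y)\le e^{-xy}\bar\Phi(x)$ for $x,y>0$. Let $D(a,b)$ be the expression in braces in (4), and let $D^*\ge0$ be its supremum.

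### B.1 Proof of Proposition 1

For bounded measurable $g$, exchangeability gives
$$
\mathbb Eg(S_J)=K\,\mathbb E\Big[g(S_1)\frac{w(S_1)}{\sum_jw(S_j)}\Big].
$$
Conditioning on $S_1$ yields the density. The family $Z_{\perp,1:K}$ is independent of $(S_{1:K},J)$, and each member has law $\mathcal N(0,\mathbb I_d-ee^\top)$. This proves the second claim. ∎

### B.2 Proof of Theorem 2

The argument follows Bullo et al. (2026b). If $\delta=0$, the first child has law $Q$. Otherwise the returned projection has density $\min\{p_w,q\}+(q-p_w)_+=q$. By Proposition 1, the returned orthogonal component is independent of it and has the target law. Hence $Y\sim Q$.

The decisions leading to a node do not use the noises that generate its children. Given those decisions and all committed states, these noises still have law (2). Each committed state therefore has the target transition law given the past, and induction completes the proof. ∎

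### B.3 Proof of Theorem 3

If all $S_k$ lie in $[a,b]$ and the output projection does not, the verifier has rejected. So every exact verifier rejects with probability at least $D^*$.

It now suffices to prove (5). Letting $M\to\infty$ and then $\tau\to0$ shows that the supremum of the acceptance probability is $1-D^*$. It is attained because the set of couplings is weakly compact and the acceptance event is closed.

**The iterates are log-convex.** The function $w_0$ is log-affine. If $w$ is finite, positive and log-convex, then $w(s)+\sum_{j\ge2}w(\varrho s+v_j)$ is jointly log-convex in $(s,v)$. By (T1), $T_w$ is log-concave, and $0<T_w\le K/w$. Hence every $w_m$ is finite, positive and log-convex.

**The iterates increase.** The update preserves pointwise order, and $w_1\ge(\Lambda w_0/K)^{1/(1+\tau)}=w_0$. Thus $w_{m+1}\ge w_m$, and
$$
\tilde q_m:=w_m^\tau\,p_{w_m}=q\,(w_m/w_{m+1})^{1+\tau}\le q.
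$$
Integration gives $\mathbb Ew_m(S_J)^\tau\le1$ when $J$ is selected using $w_m$. A child of largest weight is selected with probability at least $1/K$, so $\int\phi\,w_m^\tau\le K$.

Put $\epsilon_m=\int(q-\tilde q_m)$. The inequality $1-x\le-\log x$, telescoping, and Jensen's inequality give
$$
\sum_{m<M}\epsilon_m\le\frac{1+\tau}{\tau}\int q\log\frac{Kw_M^\tau}{\Lambda}
\le\frac2\tau\log\Big(K\int\phi\,w_M^\tau\Big)\le\frac{4\log K}{\tau}.\tag{6}
$$

**Bounding the rejection probability.** Fix $m$, and write $p=p_{w_m}$ and $f=\tau\log w_m$, so that $p=\tilde q_me^{-f}$. Since $f$ is convex, each set $B_u=\{f\le u\}$ is an interval, possibly empty or unbounded. For $u\ge0$,
$$
\begin{aligned}
\mathrm{TV}(p,q)&\le\int_{B_0}(p-\tilde q_m)\le\int_{B_u}(p-\tilde q_m)+u\le\int_{B_u}(p-q)+\epsilon_m+u\\
&\le D^*+\Pr\big(f(S_J)\le u<\max_kf(S_k)\big)+\epsilon_m+u.
\end{aligned}
$$
The last step splits the event $S_J\in B_u$ according to whether all $S_k$ lie in $B_u$.

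Let $\theta_k$ be the selection probabilities given the list. The integral over $u\ge0$ of the last probability is at most
$$
\mathbb E\big[\max_kf(S_k)-f(S_J)\big]=\tau\,\mathbb E\sum_k\theta_k\log\frac{\max_j\theta_j}{\theta_k}\le\tau\log K.
$$
Averaging over $u\in[0,\sqrt{2\tau\log K}]$ yields $\mathrm{TV}(p,q)\le D^*+\sqrt{2\tau\log K}+\epsilon_m$. Together with (6), this proves (5). ∎

### B.4 Proof of Theorem 4

In this subsection $\varrho=\varrho_K$, $\ell=\log(3K/4)$ and $\beta=\beta_K(\delta)\ge\sqrt{2\ell}$. Put $c=2$ if $K=2$, and $c=K-\frac32$ otherwise.

**Lemma 6 (Location of an optimal interval).** *The function $D$ has a finite maximizer $(a,b)$ with $b\ge\beta$ and $a\le-cb$.*

*Proof.* Define
$$
h(x;a,b)=K\Pr(\varrho x+V_j\in[a,b]\ \ \forall j\ge2).
$$
This function is continuous and increases with the interval. By (T1) it is jointly log-concave. Conditioning on the largest or the smallest coordinate gives, for $a<b$,
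$$
\partial_bD=\phi(b)\,[h(b;a,b)-\Lambda(b)],\qquad-\partial_aD=\phi(a)\,[h(a;a,b)-\Lambda(a)].\tag{7}
$$
Let $\mathcal F$ be the set of pairs $a<b$ for which both brackets are nonnegative. It is convex because $\log\Lambda$ is affine.

Define $\bar b$ by $\Lambda(\bar b)=K$. A union bound gives
$$
D^*\ge D(-\infty,\bar b)\ge\int_{\bar b}^\infty(\Lambda-K)\phi>0.
$$
The first bracket in (7) is negative for $b>\bar b$. For $b\le\bar b$ we have $h(a;a,b)\le K\Phi\big((\bar b-\varrho a)/\sqrt{1-\varrho^2}\big)$. As $\varrho<0$, this is less than $\Lambda(a)$ for all sufficiently negative $a$. Hence $D$ has a finite maximizer $(a_1,b_1)$ with $a_1<b_1$. It is a critical point, so it lies in $\mathcal F$.

We prove below that, for every $b\ge\beta$,
$$
h(b;-cb,b)\ge\tfrac34K=\Lambda(\beta),\qquad h(-cb;-cb,b)\ge\Lambda(-cb).\tag{8}
$$
Set $b=\max\{b_1,\beta\}$ and $a=\min\{a_1,-cb\}$. Then (8) and monotonicity of $h$ give $(a,b)\in\mathcal F$. The segment from $(a_1,b_1)$ to $(a,b)$ stays in $\mathcal F$ and enlarges the interval. By (7), $D$ does not decrease along it, so $(a,b)$ is also a maximizer.

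*First inequality in (8).* By a union bound, it suffices to show that
$$
n\bar\Phi(y)+n\bar\Phi(z)\le\tfrac14,\qquad y=b\sqrt{\frac{1-\varrho}{1+\varrho}},\quad z=\frac{(c+\varrho)b}{\sqrt{1-\varrho^2}}.
$$
For $K=2$ the left side is at most $2\bar\Phi(1.55)<0.13$. For $K=3$ it is at most $2\bar\Phi(2.19)+2\bar\Phi(1.46)<0.18$.

For $K\ge4$ we have $y^2\ge2\ell K/(K-2)\ge4$. The last bound is immediate for $K\ge10$ and is checked directly for $4\le K\le9$. Hence
$$
n\bar\Phi(y)\le\frac nK\cdot\frac{4\,(3K/4)^{-2/(K-2)}}{3\sqrt{2\pi}\,y}<0.23.
$$
For $K\le20$, this uses $n/K\le0.95$ and $(3K/4)^{-2/(K-2)}\le3^{-1/9}$. For $K>20$, it uses $y^2\ge2\log15$. Finally, $z\ge(K-2)b$ gives $n\bar\Phi(z)\le\frac n2\,3^{-(K-2)^2}<0.02$.

*Second inequality in (8).* Since $\delta b\ge\ell+\delta^2/2$,
$$
\Lambda(-cb)\le(3K/4)^{-c}e^{-(c+1)\delta^2/2}.
$$
For $K=2$ this is at most $4/9$, whereas $h(-2b;-2b,b)=2\Phi(2\sqrt3\,b)-1>0.99$.

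Let $K\ge3$. Given $S_1=-cb$, the other coordinates have mean $b-b/(2n)$ and variance at most one. By (T2),
$$
\frac{h(-cb;-cb,b)}{\Lambda(-cb)}\ge\sqrt{\frac{4K}3}\;x^n\ge2x^n,\qquad
x=\frac{3K}4e^{\delta^2/2}\Big(2\Phi\Big(\frac\beta{2n}\Big)-1\Big).
$$
Concavity gives $2\Phi(u)-1\ge0.38\min\{2u,1\}$ for $u\ge0$. Also,
$$
\beta e^{\delta^2/2}\ge\ell/\delta+(1+\ell)\delta/2\ge\sqrt{2\ell(1+\ell)}.
$$
Therefore $x\ge0.285\,K\min\{1,\sqrt{2\ell(1+\ell)}/n\}$. This exceeds $0.73,\,0.81,\,0.88,\,0.93,\,0.98$ for $K=3,\dots,7$, respectively. It exceeds $1$ for $K=8,9,10$ by direct evaluation, and for $K\ge11$ because then $\sqrt{2\ell(1+\ell)}>3.6$. In all cases $x^n\ge\frac12$. ∎

**Lemma 7 (Converse for arbitrary drafters).** *For $d\ge4$, $b>0$ and $-\infty\le a<b$,*
$$
1-\alpha_{K,d}^{\rm obl}(\delta)\ge\inf_RG_R(a,b)-\int_a^bq-\frac{\delta(1+2\delta)^2}{\sqrt{2\pi}\,(d-3)}.
$$

*Proof.* Write $\hat z=z/\|z\|$, with $\hat0$ a fixed unit vector. For $g\ne0$, let $B_g=\{z:g^\top\hat z\in[a,b]\}$. Fix a drafter. Against the direction $e=\hat g$, every exact verifier rejects with probability at least
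$$
\Pr(Z_1,\dots,Z_K\in B_g)-\mathcal N(\delta\hat g,\mathbb I_d)(B_g).
$$
Average this over an independent $g\sim\mathcal N(0,\mathbb I_d)$. Given the drafts, the variables $g^\top\hat Z_k$ are jointly Gaussian and standard. So the first term averages to at least $\inf_RG_R(a,b)$.

For the second term, write $Z\sim\mathcal N(\delta e_1,\mathbb I_d)$ in polar form as $Z=r\theta$, and put $S=r\theta_1$. By rotation invariance, the average is $\Pr(S'\in[a,b])$, where $S'=r'\theta_1$ and $r'\sim\chi_d$ is independent of $\theta$.

Given $\theta$, the radius $r$ has density proportional to $x^{d-1}e^{-(x-u)^2/2}$ on $(0,\infty)$, where $u=\delta\theta_1$. Couple $r$ and $r'$ by their conditional quantiles. These densities increase with $u$ in likelihood-ratio order, so $S\ge S'$. For $u>0$, the density ratio of $r'+u$ to $r$ is proportional to $((x-u)_+/x)^{d-1}$, which is nondecreasing. Hence $r\le r'+u$, and $S\le S'+\delta\theta_1^2$ whenever $\theta_1>0$. It follows that
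$$
\Pr(S'\in[a,b])\le\int_a^bq+\Pr(b<S\le b+\delta\theta_1^2).
$$
On the last event, $\theta_1^2\le(b+\delta)^2/\Xi$, where $\Xi=\|Z\|^2-S^2\sim\chi^2_{d-1}$ is independent of $S$. Put $x=(b-\delta)_+$. The density of $S$ on $(b,\infty)$ is at most $\phi(x)$, and $\mathbb E\,\Xi^{-1}=1/(d-3)$. So the event has probability at most
$$
\frac{\delta(2\delta+x)^2\phi(x)}{d-3}\le\frac{\delta(2\delta+1)^2}{\sqrt{2\pi}\,(d-3)},
$$
where we used $xe^{-x^2/4}\le1$. ∎

*Proof of Theorem 4.* Take $(a,b)$ from Lemma 6.

**Part (a).** The second inequality follows from Theorem 3, since (2) is oblivious. For the first, (1) and (4) give
$$
\alpha_K^\triangle-\alpha_K^{\rm up}\ge L-\Phi(a-\delta),\qquad L:=\Phi(b)^K-G_{R_\varrho}(-\infty,b).
$$
Moreover, $\Phi(a-\delta)\le\bar\Phi(cb+\delta)\le U:=(3K/4)^{-c}\bar\Phi(cb)$. We show that $L>U$. Put $p=\bar\Phi(b)$. By (T3),
$$
\lambda:=\Phi(b)^2-\Pr(S_1,S_2\le b)=p^2-\Pr(S_1,S_2>b)\ge\frac1{2\pi}\int_\varrho^0e^{-b^2/(1+r)}\,dr.
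$$
If $K\le3$, then $\varrho=-\frac12$, and $1/(1+r)\le1-2r$ on this range. Thus $\lambda\ge(1-e^{-b^2})E$, where $E=e^{-b^2}/(4\pi b^2)$. Recall that $e^{-b^2}\le(3K/4)^{-2}$.

- For $K=2$, we have $L=\lambda\ge\frac59E$, while $U\le\frac49\sqrt{2\pi}\,be^{-b^2}E<\frac12E$.
- For $K=3$, the coordinates sum to zero and cannot all exceed $b$. Inclusion–exclusion gives $L=3\lambda-p^3$. Since $p^2\le2E$ and $p<0.11$, we get $L>2E$. On the other hand, $U\le be^{-b^2/8}E<1.3E$.
- For $K\ge4$, raise all correlations except that of $(S_1,S_2)$ to zero. By (T3) and $Kp<\frac12$, we get $L\ge\lambda\Phi(b)^{K-2}\ge e^{-3b^2/2}/(4\pi n)$. Meanwhile $U\le\frac2{3K}e^{-3b^2}\le\frac2{81K}e^{-3b^2/2}<L$.

**Part (b).** Apply Lemma 7 to $(-\infty,b]$. By (T5),
$$
\inf_RG_R(-\infty,b)-\Phi(b-\delta)\ge G_{R^*}(a,b)-\Phi(b-\delta)=D^*-\Phi(a-\delta).
$$
Finally, $\delta-a\ge(c+2)\delta/2+c\ell/\delta\ge\sqrt{2c(c+2)\ell}$, so $\Phi(a-\delta)\le\eta_K$.

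**Part (c).** The pair $(a,b)$ satisfies the hypotheses of Proposition 5. Hence $\inf_RG_R(a,b)-\int_a^bq=D^*$, and Lemma 7 applied to $[a,b]$ gives the claim. ∎

### B.5 Proof of Proposition 5

We show that a minimizing counterexample lies very close to $R^*$, and that no counterexample exists there. All asymptotics are as $b\to\infty$, uniformly in the admissible $K$ and $a$, and all inequalities are asserted for large $b$. Put $\epsilon=e^{-6b^2}$. Since $|a|\ge\max\{K,3.5b\}$,
$$
(Kb|a|)^Ce^{-a^2/2}=o(\epsilon)\quad\text{for every fixed }C.\tag{9}
$$

For nonsingular $R$ and an index set $A$, let $\phi_A$ be the density of $X_A$. Then
$$
\phi_A(x)\Pr(X_k<a\mid X_A=x)\le\phi_A(0)e^{-a^2/2}\qquad(k\notin A).\tag{10}
$$
Indeed, let the conditional law be $\mathcal N(\mu,v)$. The conditional probability is at most $e^{-(\mu-a)_+^2/(2v)}$, and $\mu^2\le(1-v)\,x^\top R_A^{-1}x$. Applying Cauchy–Schwarz to $|a|\le|\mu|+(\mu-a)_+$ gives $a^2\le x^\top R_A^{-1}x+(\mu-a)_+^2/v$, which proves (10). The right side of (10) also bounds $\phi_A(x)$ whenever a coordinate of $x$ equals $a$.

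Suppose the proposition fails. By continuity it fails on $\mathcal E=\{\text{correlation matrices }R\succeq\kappa\mathbb I\}$ for some $0<\kappa\le e^{-a^2/2}$. Let $(R,t)$ minimize
$$
G_R(a,t)-G_{R^*}(a,t)+\epsilon(b-t)\quad\text{over }\mathcal E\times[b-1/b,\,b].
$$
The minimum is negative, so
$$
G_R(a,t)<G_{R^*}(a,t).\tag{11}
$$
By (T5), $G_R(a,t)-G_{R^*}(a,t)\ge-K\Phi(a)>-\epsilon/b$. Hence $t>b-1/b$. Note also that $K\phi(t)=O(1)$ and $K\bar\Phi(t)=o(1)$.

**Step 1: Every facet is large.** Let $\gamma_i(x)=\Pr(X_j\le t\ \forall j\ne i\mid X_i=x)$. This function is log-concave by (T1), and $m_i:=\int\gamma_i\phi=1-o(1)$. Making $X_i$ independent of the other coordinates keeps the matrix in $\mathcal E$. Minimality therefore gives $G_R(-\infty,t)\le m_i\Phi(t)+\epsilon$, that is,
$$
\int_t^\infty\gamma_i\phi\ge m_i\bar\Phi(t)-\epsilon=(1-o(1))\bar\Phi(t).
$$
Also $\int_{-\infty}^t\gamma_i\phi=1-o(1)$. So $\gamma_i$ exceeds $0.9$ somewhere on each side of $t$, and log-concavity gives $\gamma_i(t)\ge0.9$.

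For fixed $i$, put
$$
U_j=\frac{X_j-r_{ij}X_i}{\sqrt{1-r_{ij}^2}},\qquad
\Gamma_i(z)=\Pr(U_j\le z_j\ \forall j\ne i),\qquad
y_{ij}=t\sqrt{\frac{1-r_{ij}}{1+r_{ij}}}.
$$
Then $\gamma_i(t)=\Gamma_i(y_i)$, where $y_i=(y_{ij})_{j\ne i}$. In particular $\Phi(y_{ij})\ge0.9$, so $y_{ij}\ge1$ and $1-r_{ij}\ge t^{-2}$. For the matrix $R^*$, the corresponding facet probability is $F_n(y_*)$, where $y_*=t\sqrt{K/(K-2)}$.

**Step 2: First-order conditions.** By (9) and (10), $\partial_tG_R(a,t)\ge\phi(t)\sum_i\gamma_i(t)-\epsilon$. As in (7), $\partial_tG_{R^*}(a,t)\le K\phi(t)F_n(y_*)$. The derivative of the objective in $t$ is nonpositive at the minimizer, so
$$
\phi(t)\sum_i\big(\gamma_i(t)-F_n(y_*)\big)\le2\epsilon.\tag{12}
$$

Write $\pi_A(x)=\Pr(X_k\in[a,t]\ \forall k\notin A\mid X_A=x)$. For a pair $I=\{i,j\}$, (T3) gives
$$
\frac{\partial G_R(a,t)}{\partial r_{ij}}=\sum_{x\in\{a,t\}^I}\pm\,\phi_I(x)\pi_I(x),\tag{13}
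$$
with a plus sign at $(t,t)$. Define
$$
W_{ij}=\phi_I(t,t)\Pr\big(X_k\le t\ \forall k\notin I\mid X_I=(t,t)\big).
$$
Then $W_{ij}\le|a|$, and (13) differs from $W_{ij}$ by at most $(K+1)|a|e^{-a^2/2}$. There are two cases.

- If $1+r_{ij}\ge a^{-2}$, Step 1 gives $\phi_I(0)\le|a|$, and (10) and the remark after it apply.
- Otherwise, every corner satisfies $|x_i+x_j|\ge2$, so $\phi_I(x)\le(1+r_{ij})^{-1/2}e^{-1/(1+r_{ij})}\le|a|e^{-a^2}$.

Let $\Delta=R-R^*$. The directional derivative toward $(1-\kappa)R^*+\kappa\mathbb I\in\mathcal E$ is nonnegative. With (9), this gives
$$
\sum_{i\ne j}W_{ij}\Delta_{ij}\le\epsilon.\tag{14}
$$

**Step 3: The minimizer is close to the simplex.** Put $s_{ij}=\partial_j\Gamma_i(y_i)$. Then $\phi(t)s_{ij}=\sqrt{1-r_{ij}^2}\,W_{ij}$, and so
$$
\phi(t)s_{ij}(y_{ij}-y_*)=tW_{ij}\,\psi(r_{ij}),\qquad
\psi(r)=1-r-\sqrt{\tfrac K{K-2}}\sqrt{1-r^2}.
$$
We have $\psi(-1/n)=0$, $\psi'(-1/n)=-1-\frac1{K-2}\in[-2,0]$ and $\psi''\ge1$. Hence (14) gives
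$$
\sum_{i\ne j}W_{ij}\psi(r_{ij})\ge-2\epsilon+\frac12\sum_{i\ne j}W_{ij}\Delta_{ij}^2.\tag{15}
$$

By (T4), $\Gamma_i$ is concave on the convex set $\{\Gamma_i\ge\frac12\}$. This set contains $y_i$ and every vector $z_i\ge y_*\mathbf 1$. For such vectors,
$$
\Gamma_i(z_i)\le\gamma_i(t)+\sum_{j\ne i}s_{ij}(z_{ij}-y_{ij}).
$$
Summing over $i$ and using (12) and (15), we obtain
$$
\phi(t)\sum_i\Big[\Gamma_i(z_i)-F_n(y_*)-\sum_{j\ne i}s_{ij}(z_{ij}-y_*)\Big]+\frac t2\sum_{i\ne j}W_{ij}\Delta_{ij}^2\le4t\epsilon.\tag{16}
$$
When $z_i=y_*\mathbf 1$, the $i$th bracket is nonnegative by (T5). Making this choice for all $i$ gives $\sum W_{ij}\Delta_{ij}^2\le8\epsilon$.

Now raise a single entry $z_{ij}$ to $y_*+1$. Two applications of (T5) give
$$
\Gamma_i(z_i)\ge F_{n-1}(y_*)-\bar\Phi(y_*+1),\qquad F_n(y_*)\le\Phi(y_*)F_{n-1}(y_*).
$$
The $i$th bracket is therefore at least $(1-o(1))\bar\Phi(y_*)-s_{ij}$. Since $y_*^2\le5b^2/3$, (16) yields
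$$
W_{ij}\ge\phi(t)s_{ij}\ge(1-o(1))\phi(t)\bar\Phi(y_*)-4t\epsilon\ge e^{-2b^2}.
$$
This holds for every pair, so $\|\Delta\|_F\le3e^{-2b^2}$.

**Step 4: There is no counterexample near the simplex.** Let $\mathcal U$ be the set of nonsingular correlation matrices within Frobenius distance $3e^{-2b^2}=o(1/K)$ of $R^*$. It is convex and invariant under permutations of the coordinates. Throughout $\mathcal U$, off-diagonal entries are negative and $O(1/K)$. Since $K\ge5$, all principal submatrices of order at most four have eigenvalues in $[\frac15,2]$.

We claim that $G=G_R(a,t)$ is convex in $R$ on $\mathcal U$. For pairs $I,I'$ with union $A$, (T3) gives
$$
\frac{\partial^2G}{\partial r_I\,\partial r_{I'}}=\sum_{x\in\{a,t\}^A}\pm\Big(\prod_{i\in I\cap I'}\partial_{x_i}\Big)[\phi_A\pi_A](x),\tag{17}
$$
with a plus sign at $t\mathbf 1$.

The derivatives of $\pi_A$ that occur here are $O(1)$. To see this, write $\pi_A(x)=g(Cx)$, where $g(z)=\Pr(N+z\in[a,t]^{A^c})$, $N$ is the vector of regression residuals, and the regression matrix $C$ has entries $O(1/K)$. By the chain rule, it suffices to bound the corresponding partial derivatives of $g$.

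- For $|A|\le3$, each $N_k$ has bounded density, so $\partial_kg=O(1)$.
- For $|A|=2$ and $k\ne l$, the pair $(N_k,N_l)$ has bounded density, so $\partial_k\partial_lg=O(1)$.
- For $|A|=2$, $\partial_kg$ is a difference of two products of the density of $N_k$ with a box probability conditioned on $N_k$. The density has bounded derivative. So does the conditional probability, by the first case and the chain rule for $A\cup\{k\}$. Hence $\partial_k^2g=O(1)$.

Fix $I$ and put $\omega=\phi_I(t,t)\ge e^{-2b^2}$. By (9), the corners containing $a$ contribute $O(\epsilon)$ in total absolute value to row $I$ of the Hessian.

Given $X_A=t\mathbf 1$ with $|A|\le3$, every other coordinate has negative mean and variance in $[\frac15,1]$. Its density at $t$ is thus at most $\sqrt5\,\phi(t)=O(1/K)$. Therefore $\phi_A(t\mathbf 1)=O(\omega K^{2-|A|})$ for $A\supseteq I$ with $|A|\le4$. A union bound and (10) also give $\pi_I(t,t)=1-o(1)$. The corner $t\mathbf 1$ in (17) now contributes as follows.

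- The diagonal entry is $\omega\big[\pi_I(t,t)\,t^2/(1+r_I)^2+O(t)\big]\ge(1-o(1))t^2\omega$.
- Each of the $2(K-2)$ entries with $|A|=3$ is $O(t\omega/K)$.
- Each of the fewer than $K^2$ entries with $|A|=4$ is $O(\omega/K^2)$.

The Hessian is diagonally dominant with positive diagonal, which proves the claim.

By Step 3, the minimizer $R$ lies in $\mathcal U$. Its average over all coordinate permutations is a matrix $R_{\bar\varrho}\in\mathcal U$ with $\bar\varrho>-1/n$. Convexity gives $G_R(a,t)\ge G_{R_{\bar\varrho}}(a,t)$. On $\mathcal U$, every derivative (13) equals $(1-o(1))\omega>0$. Decreasing $\bar\varrho$ to $-1/n$ and using continuity therefore gives $G_{R_{\bar\varrho}}(a,t)\ge G_{R^*}(a,t)$. This contradicts (11). ∎
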